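\documentclass[10pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cF}{\mathcal F}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{\bf Sharp Memory Bounds for Brownian Impulse Controls\\ with Changing Running Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} In impulse control with changing running costs, each impulse adds a running cost that depends on its date. We determine how much of the list of past dates has to be remembered. Suppose that the state is Brownian, the running cost is periodic and $C^2$, the impulse cost is positive, Lipschitz and coercive, and there is no terminal cost. Then $O((\log\frac1\e)^{5/3})$ bits, besides the current time and state, suffice for $\e$-optimal control. We construct a one-dimensional problem with smooth running cost in which every $\e$-optimal control needs this order of bits. For a class of one-dimensional tracking problems with a large initial running cost, we also find the least number of continuous parameters that determine an optimal continuation after $k$ impulses. It is $\min\{k,\rho\}$, where $\rho$ is a rank attached to the targets and can be infinite. Thus the one-parameter Hamilton--Jacobi--Bellman equation of Cao and Yong, which fails for these problems, cannot be repaired with any fixed number of continuous parameters.

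\medskip

\noindent{\bf Keywords.} Impulse control, changing running costs, finite-memory controls, lower bounds, quasi-variational inequality, free boundary.

\medskip

\noindent{\bf AMS 2020 Mathematics Subject Classification.} 93E20, 49N25, 60G40, 49L20.

\section{Introduction}

Let $W(\cdot)$ be an $n$-dimensional standard Brownian motion on a complete probability space $(\Omega,\cF,\PP)$, let $\{\cF_s\}_{s\ge0}$ be its augmented natural filtration, and fix a horizon $T>0$.

Here is a situation to keep in mind. A firm holds a stock that fluctuates randomly and can be reset for a fee. Every reset comes with a contract that runs until $T$. The contract prescribes a schedule of target levels, which depends on the date of signature, and it charges for deviations from that schedule. Old contracts stay in force, so the charges pile up. In order to act well, must the firm keep the date of every contract, or will a short summary do?

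Cao and Yong \cite{CY} introduced impulse control problems in which the running cost accumulates in this way. We study the following Brownian version. A {\it history} $\mu$ is a finite nonempty list of points of $[0,T]$, called {\it dates}, with repetitions allowed. Its length $|\mu|$ is its {\it level}, and $\mu\oplus\tau$ is the history obtained by appending $\tau$. Given a running cost $g$ and an impulse cost $\ell$, put
$$G^\mu(s,x)=\sum_{\tau\in\mu}g(\tau,s,x).$$
A {\it control} $\xi(\cdot)$ on $[t,T]$ consists of stopping times $\tau_1\le\tau_2\le\cdots$ with values in $[t,T)\cup\{\infty\}$ and $\cF_{\tau_i}$-measurable sizes $\xi_i\in\R^n$. We write $\kappa$ for the number of finite $\tau_i$ and require $\E\sum_{i\le\kappa}\ell(\xi_i)<\infty$. Starting from $(\mu,t,x)$, the state is
$$X(s)=x+W(s)-W(t)+\sum_{\tau_i\le s}\xi_i,\qquad s\in[t,T],$$
and the current history $\mu(s)$ is $\mu$ with all $\tau_i\le s$ appended. The cost is
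$$J^\mu(t,x;\xi(\cdot))=\E\Big[\int_t^TG^{\mu(s)}(s,X(s))ds+\sum_{i\le\kappa}\ell(\xi_i)\Big].$$

{\bf Problem (IC).} Minimize $J^\mu(t,x;\xi(\cdot))$ over all controls on $[t,T]$.

\medskip

The infimum is denoted by $V^\mu(t,x)$. The difference $J^\mu-V^\mu$ is the {\it regret} of a control, and the control is {\it $\e$-optimal} if its regret is at most $\e$.

It is stated in \cite{CY} that the value function is characterized by a Hamilton--Jacobi--Bellman (HJB) equation that carries a single date as a parameter. We ask how far a compression of the past can go. One can count real parameters, or one can count bits in the following sense.

\begin{definition}\label{memory}
A control on $[0,T]$ has {\it memory $M$ at time $t$} if its impulses in $(t,T)$ are those of $\xi^{Q,X(t)}(\cdot)$. Here $Q$ is an $\cF_t$-measurable label with values in $\{1,\dots,M\}$, and $\xi^{\alpha,x}(\cdot)$ is a family of controls on $[t,T]$, jointly measurable in $(x,\omega)$ and adapted to the increments of $W$ after $t$.
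\end{definition}

Thus the controller carries the exact state and $\log_2M$ bits across time $t$, and is otherwise unrestricted. A lower bound for $M$ has to overcome three difficulties.

\medskip

$\bullet$ The controller chooses the dates. It could act only on a coarse grid, or in some pattern that is easy to remember.

\smallskip

$\bullet$ Two histories with different running costs may still share a nearly optimal continuation.

\smallskip

$\bullet$ The state is observed with infinite precision and can be moved, so it could serve as storage.

\medskip

The classical theory of impulse control is due to Bensoussan and Lions \cite{BL}. Non-Markovian states were treated by Djehiche, Hamad\`ene and Hdhiri \cite{DHH}. Perninge \cite{P} solved switching problems whose reward depends on all past interventions by indexing the value processes with the whole history. Our Proposition \ref{dpp} is of that type. Ranks govern the size of minimal realizations of linear systems \cite{Kal}; see \cite{BS} for the corresponding question about forward rates. Finite memory has been studied mainly under partial observation. Kara and Y\"uksel \cite{KY} give upper bounds, and Kutay, Eryilmaz and Shroff \cite{KES} derive lower bounds from situations that call for different actions. In a discrete-time decision model under ambiguity, Yan\c{c} \cite{Y} shows that memory must grow linearly with the number of vintages, both for continuous codes and for codes with bounded information. We use the same general principle as \cite{KES,Y}, namely that histories requiring different decisions must be stored differently. We know of no earlier lower bound on memory for Problem (IC).

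Our main result is the order of the number of bits. Assume that $g\ge0$ is $C^2$ and periodic in $x$, and that $\ell$ is positive, Lipschitz and coercive. Theorem \ref{upper} gives an $\e$-optimal feedback with
$$\log M\le C\big(\log\tfrac1\e\big)^{5/3}.$$
Theorem \ref{lower} gives one such problem, with $n=1$, $g\in C^\infty$ and data independent of $\e$, in which every $\e$-optimal control with memory $M$ at time $1$ satisfies
$$\log M\ge c\big(\log\tfrac1\e\big)^{5/3}$$
for small $\e$. For comparison, $O(\log\frac1\e)$ bits suffice if the functions $g(\tau,\cdot\,,\cdot)$ span a finite-dimensional space. The exponent can be understood as follows. At level $j$ the controller tolerates deviations of order $j^{-1/4}$. Hence $k$ impulses occur with probability about $e^{-ck^{3/2}}$, and histories with $(\log\frac1\e)^{2/3}$ dates matter at accuracy $\e$. Storing them turns out to require of order $\log\frac1\e$ bits per date.

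Our second result counts real parameters. For one-dimensional tracking problems started from a high enough level, Theorem \ref{param} gives the exact number of continuous parameters needed after $k$ impulses. In the problem of Theorem \ref{lower} this number is $k$. These problems satisfy hypotheses (H1)--(H2) of \cite{CY}, and the HJB equation of that paper fails for them (Remark \ref{embed}). No result of \cite{CY} is used below.

Section 2 contains the basic estimates and the upper bound. Section 3 introduces the tracking problems and counts parameters. Section 4 proves the lower bound, and Section 5 gives a consequence and some closing remarks.

\section{Properties of Value Functions and Nearly Optimal Controls}

We make the following assumption.

\medskip

{\bf(H1)} The map $g:[0,T]^2\times\R^n\to[0,\infty)$ is $C^2$ and periodic in each coordinate of $x$. The map $\ell:\R^n\to\R$ is Lipschitz, $\ell\ge\ell_0>0$, and $\ell(\xi)\to\infty$ as $|\xi|\to\infty$.

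\medskip

Positive constants $C,c$ may change between occurrences. They depend only on $g,\ell,T,n$, except that in Theorems \ref{upper} and \ref{lower} and Corollary \ref{budget} they may also depend on the initial history. Simultaneous impulses are executed one after another. The {\it free path} from $(t,x)$ is $x+W(\cdot)-W(t)$. Put
\begin{equation}\label{N}
N^\mu(t,x)=\inf_{\xi\in\R^n}\big[\ell(\xi)+V^{\mu\oplus t}(t,x+\xi)\big],\qquad U^\mu=N^\mu-V^\mu.
\end{equation}
Along a free path, $\theta^*$ is the first time at which $U^\mu=0$, or $T$ if there is none. For a control, put
$$S(s)=\int_t^sG^{\mu(r)}(r,X(r))dr+\sum_{\tau_i\le s}\ell(\xi_i)+V^{\mu(s)}(s,X(s)).$$

\begin{proposition}\label{dpp}
Let {\rm(H1)} hold.

{\rm(i)} On each level, $V^\mu(t,x)$ and $N^\mu(t,x)$ are continuous in $(\mu,t,x)$ and periodic in $x$. For some $C_0\ge1$,
\begin{equation}\label{basic}
0\le V^\mu\le C|\mu|,\qquad 0\le V^{\mu\oplus\tau}-V^\mu\le C,\qquad\|V^\mu-V^\nu\|_\infty\le T\|G^\mu-G^\nu\|_\infty,
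\end{equation}
\begin{equation}\label{osc}
0\le U^\mu\le C_0,\qquad|V^\mu(t,x)-V^\mu(t,x')|\le C_0.
\end{equation}

{\rm(ii)} Along a free path, $V^\mu(s,X(s))+\int_t^sG^\mu(r,X(r))dr$ is a submartingale, and a martingale up to $\theta^*$.

{\rm(iii)} For every control, $S$ is a submartingale and $S(t)\ge V^\mu(t,x)$. Consider the feedback that acts whenever $U^{\mu(s)}=0$, using a Borel minimizer in \eqref{N}. It is optimal, and its process $S$ is a martingale.
\end{proposition}

\begin{proof}
Periodicity and \eqref{basic} follow by using no impulses, or the same control for two initial conditions.

We recall standard facts on optimal stopping \cite{PS}. If $G$ and $\Psi$ are bounded and uniformly continuous, then so is
$$v(t,x)=\inf_{t\le\theta\le T}\E\Big[\int_t^\theta G(r,X(r))dr+\Psi(\theta,X(\theta))\Big],$$
where $X$ is the free path. The process $v(s,X(s))+\int_t^sG\,dr$ is a submartingale, and a martingale until $v=\Psi$. Also, $v$ is Lipschitz in $(G,\Psi)$ for the supremum norm.

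Fix $\Gamma>\sup g$, and let $V_0^\mu$ be the cost of making no impulse. Define $N_i^\mu$ from $V_i$ as in \eqref{N}. Let $V_{i+1}^\mu$ be the function $v$ for $G=G^\mu$ and $\Psi=\min\{N_i^\mu,\Gamma|\mu|(T-t)\}$. Since $v\le|\mu|(T-t)\sup g$, the second entry of this minimum is touched only at $T$. By induction and the strong Markov property, $V_i^\mu$ is continuous on each level and is the least cost with at most $i$ impulses.

Deleting the impulses after the $i$-th raises the cost $J$ of a control by at most $\Gamma T(|\mu|+i)\PP(\kappa>i)$. Also $\ell_0\E\kappa\le J$. Sum over $i$ and let $J\downarrow V^\mu$. As $V_i^\mu$ decreases in $i$, this gives
$$(V_l^\mu-V^\mu)\sum_{i=0}^l\frac1{|\mu|+i}\le\frac{\Gamma T}{\ell_0}V^\mu.$$
So $V_l\to V$ uniformly on each level. Hence $V^\mu$ is continuous and solves the stopping problem with $N^\mu$ in place of $N_i^\mu$. This proves (ii) and $U^\mu\ge0$. The rest of \eqref{osc} follows from $N^\mu(t,x)\le\ell(\xi)+C+V^\mu(t,x+\xi)$, with $\xi$ in a period cell.

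For any control, $S$ can only jump upward, and it is dominated by the total cost plus $C(|\mu|+\kappa)$. By (ii) it is a submartingale. For the feedback, $S$ has no jumps and is a martingale up to each impulse. Thus $\E\sum_i\ell(\xi_i)\le V^\mu$, so the feedback is a control, and the same domination completes (iii).
\end{proof}

The obvious Lipschitz constant of $V^\mu$ in $x$ is of order $|\mu|$. We need a much smaller one, which we get by a change of measure in the manner of Bismut \cite{Bis}. The fourth root is familiar from problems with small fixed costs \cite{AMS}. Put
$$q^\mu(s)=\min_xG^\mu(s,x),\qquad F^\mu=G^\mu-q^\mu,\qquad\widetilde V^\mu(s,x)=V^\mu(s,x)-\int_s^Tq^\mu(r)dr.$$
We drop the superscript when the history is fixed.

\begin{proposition}\label{scale}
Let {\rm(H1)} hold and $j=|\mu|$. Then
\begin{equation}\label{coarse}
0\le\widetilde V\le C\sqrt j,\qquad|\widetilde V(s,x)-\widetilde V(s',x')|\le C\quad\hbox{if }|s-s'|\le j^{-1/2},
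\end{equation}
\begin{equation}\label{lip}
|V(t,x)-V(t,x')|\le Cj^{1/4}|x-x'|.
\end{equation}
\end{proposition}

\begin{proof}
Put $\Delta=j^{-1/2}$. The first and second derivatives of $G$ are bounded by $Cj$. Let $s<s'\le s+\Delta$, and let $z$ minimize $G(s,\cdot)$. Then $F(r,z+w)\le Cj(r-s+|w|^2)$ for $r\ge s$, so Proposition \ref{dpp}(ii) gives
$$\widetilde V(s,z)\le Cj\Delta^2+\max\widetilde V(s',\cdot).$$
Appending dates increases both $G$ and $V$. So Proposition \ref{dpp}(iii), applied to the optimal feedback, gives $\widetilde V(s,z)\ge\min\widetilde V(s',\cdot)$. Together with \eqref{osc} and $\widetilde V(T,\cdot)=0$, this proves the upper bounds in \eqref{coarse}. Every control pays at least $\int_s^Tq$, so $\widetilde V\ge0$.

Next, let $X$ be the free path from $(t,x)$, and put
$$t_1=(t+\Delta)\wedge T,\qquad\theta=\theta^*\wedge t_1,\qquad Y=\int_t^\theta F(r,X(r))dr.$$
The martingale property and \eqref{coarse} give $\E[\int_{s\wedge\theta}^\theta F\,dr\,|\,\cF_s]\le C$. Since $F\ge0$,
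$$\E Y^2=2\E\int_t^\theta F(s,X(s))\int_s^\theta F(r,X(r))\,dr\,ds\le C\E Y\le C.$$
Thus $Y_1=Y+\widetilde V(\theta,X(\theta))-\widetilde V(t,x)$ satisfies $\E Y_1=0$ and $\E Y_1^2\le C$.

Let $|h|\le\sqrt\Delta$. The process $X^h(s)=X(s)+(1-\frac{s-t}\Delta)h$ is a Brownian motion on $[t,t_1]$, started at $x+h$, under the probability with density
$$\mathcal E=\exp\Big(\frac{h\cdot(W(t_1)-W(t))}\Delta-\frac{|h|^2(t_1-t)}{2\Delta^2}\Big).$$
We have $\E(\mathcal E-1)^2\le2|h|^2/\Delta$. The submartingale property holds along any Brownian motion, so
$$\widetilde V(t,x+h)\le\E\Big[\mathcal E\Big(\int_t^\theta F(r,X^h(r))dr+\widetilde V(\theta,X^h(\theta))\Big)\Big].$$
From $F\ge0$ and $|F_{xx}|\le Cj$ we get $|F_x|^2\le CjF$. Hence the integral is at most $Y+C|h|\sqrt{j\Delta Y}+Cj\Delta|h|^2$.

If $\theta=t_1$, then $V(\theta,X^h(\theta))=V(\theta,X(\theta))$. Otherwise $V=N$ at $(\theta,X(\theta))$, while $V\le N$ everywhere and $N$ inherits the Lipschitz constant of $\ell$. In both cases $V(\theta,X^h(\theta))\le V(\theta,X(\theta))+C|h|$. Therefore
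$$V(t,x+h)-V(t,x)\le\E[(\mathcal E-1)Y_1]+Cj^{1/4}|h|\le Cj^{1/4}|h|,$$
which proves \eqref{lip}.
\end{proof}

The next result lets us follow the regret along each path. We shall use the exponential inequality in this form: a continuous martingale with quadratic variation at most $v$ has oscillation at least $\lambda$ with probability at most $2e^{-\lambda^2/(8v)}$.

\begin{proposition}\label{loss}
Let {\rm(H1)} hold, and let a control from $(\mu,t,x)$ be $\e$-optimal. Then
\begin{equation}\label{dec}
S(s)=V^\mu(t,x)+\int_t^sZ(r)\cdot dW(r)+L(s),
\end{equation}
where $Z(r)=V_x^{\mu(r)}(r,X(r))$ satisfies $|Z(r)|\le C|\mu(r)|^{1/4}$, and $L\ge0$ is nondecreasing with $\E L(T)\le\e$. An impulse $\xi$ made at $(s,y)$ with history $\nu$ increases $L$ by
\begin{equation}\label{jump}
\ell(\xi)+V^{\nu\oplus s}(s,y+\xi)-V^\nu(s,y)\ge U^\nu(s,y).
\end{equation}
Moreover,
\begin{equation}\label{tail}
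\PP(|\mu(T)|\ge2k)\le\e+Ce^{-ck^{3/2}},\qquad k\ge|\mu|.
\end{equation}
\end{proposition}

\begin{proof}
Fix a history and mollify $V$ and $G$ in $(s,x)$. By Proposition \ref{dpp}(ii) and translation invariance, the mollified functions satisfy $V_s+\frac12\operatorname{tr}V_{xx}+G\ge0$ on compact subintervals of $(0,T)$. Apply It\^o's formula along a free path and remove the mollification. The functions converge uniformly. The gradients converge boundedly and almost everywhere by \eqref{lip}, and the path has a density at every later time. Hence
$$V(s,X(s))+\int_t^sG\,dr-\int_t^sV_x\cdot dW$$
is nondecreasing. Using this between consecutive impulses, conditionally on the past, gives \eqref{dec} and \eqref{jump}. The stochastic integral is square integrable because $\E\kappa<\infty$. So $\E L(T)$ is the regret.

Suppose that the level reaches $k$ at time $\sigma$, with history $\nu$, and reaches $2k$ at time $\sigma'$. Between these two moments $S$ increases by at least
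$$k\ell_0+\min\widetilde V^\nu(\sigma',\cdot)-\max\widetilde V^\nu(\sigma,\cdot)\ge k\ell_0-C\sqrt k.$$
So either $L(T)\ge1$, or the martingale $\int\one_{\{|\mu(r)|<2k\}}Z\cdot dW$ oscillates by at least $k\ell_0-C\sqrt k-1$. Its quadratic variation is at most $C\sqrt k$. This proves \eqref{tail}.
\end{proof}

\begin{theorem}\label{upper}
Let {\rm(H1)} hold, and fix $\mu_0$ and $x_0$. For every small $\e>0$ there is an $\e$-optimal control from $(\mu_0,0,x_0)$ that has memory $M$ at every time, where
$$\log M\le C\big(\log\tfrac1\e\big)^{5/3}.$$
It is a feedback of the time, the state, and one of $M$ modes, and the mode changes only at impulses. If the functions $g(\tau,\cdot\,,\cdot)$ span a finite-dimensional space, one can take $\log M\le C\log\frac1\e$.
\end{theorem}

\begin{proof}
Let $k\ge|\mu_0|$ and $\delta=e^{-k^{3/2}}$. On each level $j\le2k$, choose a $\delta$-net of histories for the distance $\|G^\mu-G^\nu\|_\infty$, and a Borel rounding map onto it. The members of the nets are the modes. Putting the dates on a grid shows that $(Ck/\delta)^j$ modes suffice on level $j$, so $\log M\le Ck^{5/2}$. If the span has dimension $m$, then $(Ck/\delta)^m$ modes suffice on each level, and $\log M\le Ck^{3/2}$.

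Start in the rounding of $\mu_0$. In a mode $\nu$ of level less than $2k$, wait for the first time $\tau$ at which $U^\nu=0$, use the minimizer for $N^\nu$, and pass to the rounding of $\nu\oplus\tau$. On level $2k$, make no more impulses. The distance between the mode and the true history never exceeds $2k\delta$.

Consider also the control that does the same until level $2k$ and then continues optimally. The increment of $S$ over one waiting period and the following impulse would have mean zero if the true history were the mode. By \eqref{basic}, its actual mean is at most $Ck\delta$. So this control has regret at most $Ck^2\delta$. By \eqref{tail}, it reaches level $2k$ with probability at most $Ck^2\delta+Ce^{-ck^{3/2}}$. Making no more impulses there costs at most $Ck$. Our feedback therefore has regret at most $Ce^{-ck^{3/2}}$. Take $k$ to be a large multiple of $(\log\frac1\e)^{2/3}$.
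\end{proof}

\section{Tracking Problems and Parameters of the HJB Equation}

From now on we consider the following special case of (H1).

\medskip

{\bf(H2)} We have $n=1$, $T=3$, and
$$g(\tau,s,x)=\phi(x-a(\tau,s)),\qquad\ell(\xi)=\max\Big\{1,\frac12+\frac{|\xi|}{10}\Big\}.$$
Here $\phi\in C^\infty(\R)$ has period $10$, $\phi(x)=x^2$ on $[-3,3]$, and $\phi\ge9$ on $[3,7]$. The kernel $a\in C^2([0,3]^2)$ satisfies $|a|\le\frac12$, and $a(\tau,s)=0$ for $s\ge2$.

\medskip

For a history of level $j$, put
$$A^\mu(s)=\sum_{\tau\in\mu}a(\tau,s),\qquad\bar a(s)=\frac{A^\mu(s)}j,\qquad d(s,x)=\dist(x,\bar a(s)+10\Z).$$
The mean target $\bar a$ is Lipschitz, uniformly in $\mu$. We have
\begin{equation}\label{quad}
G^\mu(s,x)=jx^2-2A^\mu(s)x+\sum_{\tau\in\mu}a(\tau,s)^2,\qquad|x|\le2.
\end{equation}
The minimum of this expression is at most $j/4$, whereas $G^\mu\ge9j/4$ for $2\le|x|\le5$. Hence
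\begin{equation}\label{F}
F=jd^2\quad\hbox{if }d\le1,\qquad F\ge j\quad\hbox{if }d\ge1.
\end{equation}
Every point can be reached modulo $10$ at cost $1$. So the obstacle does not depend on $x$, and by \eqref{basic},
\begin{equation}\label{Ns}
N^\mu(s)=1+\min V^{\mu\oplus s}(s,\cdot),\qquad\max U^\mu(s,\cdot)\ge1.
\end{equation}

We first need regularity in time. The proof uses a change of time, as in \cite{BCQ}.

\begin{lemma}\label{time}
Let {\rm(H2)} hold and $j=|\mu|$. On $[0,\frac52]$, the functions $V^\mu(\cdot\,,x)$ and $N^\mu$ are $Cj$-Lipschitz, and $N^\mu(s)-Cjs^2$ is concave.
\end{lemma}

\begin{proof}
Fix $s_0\le\frac52$ and a minimizer $y$ of $V^{\mu\oplus s_0}(s_0,\cdot)$, and run the optimal feedback from $(\mu\oplus s_0,s_0,y)$. Write its dates as $s_0+(3-s_0)r_i$. Then $(r_i,\xi_i)$ is a control on $[0,1]$ for the Brownian motion
$$\widehat W(r)=(3-s_0)^{-1/2}\big[W(s_0+(3-s_0)r)-W(s_0)\big].$$
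For any $s\le\frac52$, Brownian scaling turns it into a control from $(\mu\oplus s,s,y)$ with dates $s+(3-s)r_i$ and the same sizes. Its cost is
$$\Phi(s)=\E\sum_i\ell(\xi_i)+(3-s)\,\E\int_0^1\sum_\tau g\Big(\tau,\,s+(3-s)r,\,y+\sqrt{3-s}\,\widehat W(r)+\sum_{r_i\le r}\xi_i\Big)dr.$$
Here $\tau$ runs over $\mu$, $s$, and the $s+(3-s)r_i$ with $r_i\le r$. By \eqref{tail}, $\E\kappa^2\le Cj^2$. Thus
$$|\Phi'|+|\Phi''|\le C\,\E\big[(j+1+\kappa)(1+\sup|\widehat W|^2)\big]\le Cj.$$
Now $N^\mu\le1+\Phi$, with equality at $s_0$. So $N^\mu$ is an infimum of functions with these derivative bounds, which proves the claims about it. The same argument applies to $V^\mu(\cdot\,,x)$.
\end{proof}

Let $\dot N$ be the right derivative, and put $f(s,x)=G(s,x)+\dot N(s)$. Proposition \ref{dpp}(ii) says that, along the free path from $(s,x)$ and for stopping times $\theta\in[s,\frac52]$,
\begin{equation}\label{U}
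U(s,x)\ge\E\Big[U(\theta,X(\theta))-\int_s^\theta f(r,X(r))dr\Big],\qquad\hbox{with equality if }\theta\le\theta^*.
\end{equation}
Let $j\ge16$, $\Delta=j^{-1/2}$ and $s\le\frac94$. By Lemma \ref{time}, \eqref{osc} and \eqref{coarse},
$$\dot N(s)\ge\frac{N(s+\Delta)-N(s)}\Delta-Cj\Delta\ge-q(s)-\frac C\Delta-Cj\Delta.$$
Using the concavity in Lemma \ref{time} once more, we obtain, for $s\le s'\le\frac94$,
\begin{equation}\label{f}
f(s,x)\ge F(s,x)-C\sqrt j,\qquad f(s',x')\le f(s,x)+Cj(s'-s+|x'-x|).
\end{equation}

Below, $j_0$ is a large integer depending only on $\phi$ and $a$. It will be increased finitely many times, here and in Section 4.1. The next proof is a probabilistic form of the quadratic barrier for the obstacle problem \cite{Caf}.

\begin{lemma}\label{region}
Let {\rm(H2)} hold. There are $R$ and $j_0$, with $Rj_0^{-1/4}\le\frac12$, such that
$$U(s,x)=0,\quad f(s,x)\ge1\qquad\hbox{whenever }j\ge j_0,\ s\le2,\ d(s,x)\ge Rj^{-1/4}.$$
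\end{lemma}

\begin{proof}
Along the free path from $(s,x)$, let $\sigma$ be the first time $r$ at which $|X(r)-x|^2+r-s=j^{-1/2}$, and let $\theta=\sigma\wedge\theta^*$. For large $j$ we have $d\ge(R-2)j^{-1/4}$ up to $\sigma$. Choose $R$ and then $j_0$ so large that \eqref{F} and \eqref{f} give $f\ge2C_0\sqrt j$ there. Optional stopping yields $j^{-1/2}\PP(\theta=\sigma)\le2\E(\theta-s)$. By \eqref{U},
$$U(s,x)\le C_0\PP(\theta=\sigma)-2C_0\sqrt j\,\E(\theta-s)\le0,$$
as claimed.
\end{proof}

On an open subset of $(0,2)\times\R$ where $U=0$, we have $V=N(s)$ and $V_x=0$. So, for any control,
\begin{equation}\label{rate}
dL(s)=f(s,X(s))ds\quad\hbox{while $(s,X(s))$ stays in such a set and no impulse is made.}
\end{equation}
In particular, from level $j_0$ on, $L(T)$ bounds the time spent before $2$ in the region $d>Rj^{-1/4}$ of the current history. The noise can therefore force a good control to act.

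\begin{lemma}\label{force}
Let {\rm(H2)} hold. There are $c_0,C_1>0$ with the following properties.

{\rm(i)} Let $0<w\le\frac12$ and $0<u\le c_0w^2$, and let $I\subset[t,2]$ be a closed interval of length $3u$. There is an event of probability at least $e^{-Cw^2/u}$, determined by the increments of $W$ in $I$, on which the following holds. If a control on $[t,T]$ has level $j\ge j_0$ at the left end of $I$, with $Rj^{-1/4}\le w$, then either $L(T)\ge u$ or it acts in the interior of $I$.

{\rm(ii)} For large $k$ there is an event $H_k$ with $\PP(H_k)\ge e^{-C_1k^{3/2}}$ on which the following holds. A control started at time $0$ from level at least $j_0$ has either $L(T)\ge\frac1{3k}$ or at least $k$ impulses in $[0,1]$.
\end{lemma}

\begin{proof}
(i) Let $\psi$ equal $0$ on the first third of $I$, equal $6w$ on the last third, and be linear in between. Take the event $\sup_I|W-W(\min I)-\psi|\le w$. By the Cameron--Martin formula and symmetry, its probability is at least
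$$e^{-18w^2/u}\,\PP\Big(\sup_{[0,3u]}|W|\le w\Big)\ge\frac12e^{-18w^2/u}$$
when $c_0\le\frac16$. Suppose that $L(T)<u$ and that there is no impulse in the interior of $I$. By \eqref{rate}, there are interior points $s_1,s_2$ of the first and last thirds at which $d\le w$. Then $W(s_2)-W(s_1)$ is within $2w+Cu\le3w$ of $10\Z$, if $c_0$ is small. But on our event it lies in $[4w,8w]$, a contradiction.

(ii) Divide $[0,1]$ into $k$ equal intervals, and apply (i) to the $i$-th with $w=R(j_0+i-1)^{-1/4}$. Let $H_k$ be the intersection of these independent events. Its probability is at least $\exp(-Ck\sum_{i\le k}i^{-1/2})$. If $H_k$ occurs and $L(T)<\frac1{3k}$, then by induction each interval contains an impulse.
\end{proof}

Next we show that a good control reveals the sum of the old targets.

\begin{proposition}\label{reveal}
Let {\rm(H2)} hold, $|\mu|=|\nu|=j\ge j_0$, $t<2$ and $0\le\eta\le1$. Suppose that one control is $\eta$-optimal both from $(\mu,t,x)$ and from $(\nu,t,x)$. Put
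$$B(s)=\int_s^2\big[A^\mu(r)-A^\nu(r)\big]dr.$$
Then $\min_I|B|\le je^{C/u}\sqrt\eta$ for every closed interval $I\subset[t,2]$ of length $3u$ with $0<u\le c_0/4$.
\end{proposition}

\begin{proof}
Let $\sigma$ be the date of the first impulse in $I$, with $\sigma=\infty$ if there is none. Add $h\in\R$ to the size of that impulse, and reduce the result modulo $10$ to $[-5,5)$. This does not raise the impulse costs, and it shifts the later path by $h$ modulo $10$. Since $\E|\mu(T)|\le j+J^\mu\le Cj$, Taylor's formula gives
$$-\eta\le hD^\mu+Cjh^2,\qquad D^\mu=\E\Big[\one_{\{\sigma<\infty\}}\int_\sigma^3G_x^{\mu(s)}(s,X(s))ds\Big].$$
As $h$ is arbitrary, $|D^\mu|\le C\sqrt{j\eta}$. The same holds for $D^\nu$.

The new dates cancel in $D^\mu-D^\nu$, leaving the integrand $G^\mu_x-G^\nu_x$. It vanishes for $s\ge2$. For $s<2$ it equals $-2(A^\mu-A^\nu)$ when $X(s)\in[-2,2]+10\Z$, by \eqref{quad}. Elsewhere it is bounded by $Cj$, and by \eqref{rate} the expected time spent there before $2$ is at most $\eta$. Thus
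$$\big|\E[\one_{\{\sigma<\infty\}}B(\sigma)]\big|\le Cj\sqrt\eta.$$
Either $B$ has a zero in $I$ or it has a constant sign there. So the left side is at least $\PP(\sigma<\infty)\min_I|B|$. Lemma \ref{force}(i) with $w=\frac12$ gives $\PP(\sigma<\infty)\ge e^{-C/u}-\eta/u$. This proves the claim if $\eta\le\frac u2e^{-C/u}$. Otherwise it follows from $|B|\le2j$, with a larger $C$.
\end{proof}

We can now count parameters. Fix $\mu_0$, $t\in(0,2)$ and $x\in\R$. Identify each point of
$$\mathcal T_k=\{(\tau_1,\dots,\tau_k):0<\tau_1<\cdots<\tau_k<t\}$$
with the history $\mu_0\oplus\tau_1\oplus\cdots\oplus\tau_k$. Call a continuous map $\Theta:\mathcal T_k\to\R^m$ {\it sufficient} if any two histories with the same image have a common optimal control from $(t,x)$. Put
$$\rho=\dim\operatorname{span}\big\{a_\tau(\tau,\cdot)|_{[t,2]}:0<\tau<t\big\}.$$

\begin{theorem}\label{param}
Let {\rm(H2)} hold, $|\mu_0|\ge j_0$ and $k\ge1$.

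{\rm(i)} Two histories $\mu,\nu\in\mathcal T_k$ have a common optimal control from $(t,x)$ if and only if $A^\mu=A^\nu$ on $[t,2]$.

{\rm(ii)} The least $m$ for which a sufficient map exists is $\min\{k,\rho\}$.

{\rm(iii)} If $\Theta:\mathcal T_k\to\R^m$ is continuous and $V^\mu(s,y)=v(\Theta(\mu),s,y)$ on $\mathcal T_k\times[t,3]\times\R$ for some function $v$, then $m\ge\min\{k,\rho\}$.
\end{theorem}

\begin{proof}
(i) Suppose that there is a common optimal control. By Proposition \ref{reveal} with $\eta=0$, the zeros of $B$ are dense in $[t,2]$. Hence $A^\mu=A^\nu$ there.

Conversely, let $A^\mu=A^\nu$ on $[t,2]$. By \eqref{rate}, a control that is optimal for either history keeps $X(s)$ in $[-2,2]+10\Z$ for almost every $s\le2$. By \eqref{quad}, $J^\mu-J^\nu$ has the same value for all controls with this property. So the two histories have the same optimal controls.

(ii) The identity map is sufficient. If $\rho<\infty$, the function $\sum_i[a(\tau_i,\cdot)-a(0,\cdot)]$ on $[t,2]$ lies in the span that defines $\rho$. Its $\rho$ coordinates are sufficient by (i).

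For the lower bound, let $r=\min\{k,\rho\}$. Choose dates $\tau_1,\dots,\tau_r\in(0,t)$ and points $s_1,\dots,s_r\in[t,2]$ with $\det[a_\tau(\tau_i,s_l)]\ne0$. Add $k-r$ other distinct dates and keep these fixed. By the inverse function theorem, $(\tau_1,\dots,\tau_r)\mapsto(A^\mu(s_l))_{l\le r}$ is injective on a nonempty open subset of $\R^r$. By (i), so is every sufficient $\Theta$. Invariance of domain gives $m\ge r$.

(iii) Let $V^\mu=V^\nu$ on $[t,3]\times\R$. By Lemma \ref{region}, $N^\mu(s)=\max V^\mu(s,\cdot)=N^\nu(s)$ on $[t,2]$, so $U^\mu=U^\nu$ there. On the open set where $t<s<2$ and $U^\mu>0$, the martingale property in Proposition \ref{dpp}(ii) forces $G^\mu=G^\nu$. By \eqref{Ns} and Lemma \ref{region}, each time section of this set contains an interval in $[-2,2]$. Now \eqref{quad} gives $A^\mu=A^\nu$ on $[t,2]$. Thus $\Theta$ is sufficient.
\end{proof}

Every value of $\rho$ occurs. Fix a smooth $\chi:[0,3]\to[0,1]$ with $|\chi'|\le3$ that equals $1$ on $[0,\frac32]$, is positive on $[0,2)$, and vanishes on $[2,3]$. For an integer $r\ge0$, a small multiple of $\chi(s)(1+\tau s)^r$ has $\rho=r$. The kernel
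\begin{equation}\label{kernel}
a(\tau,s)=-\frac\partial{\partial s}\,\frac{\chi(s)}{10+\tau+s}
\end{equation}
satisfies (H2) and has $\rho=\infty$, because the functions $(10+\tau+\cdot)^{-2}$ are linearly independent. For it, $k$ impulses need $k$ parameters.

\begin{remark}\label{embed}
The problems (H2) belong to the class of \cite{CY}, where each impulse also adds a drift $b(\tau_i,\cdot\,,\cdot)$ and a diffusion coefficient $\sigma(\tau_i,\cdot\,,\cdot)$. To see this, move the origin of time to $-1$, take $\tau_0=-1$, and start at $t\ge0$. Let the cone of impulses be $\R$, and let $b$ and the terminal cost vanish. Let $\sigma=\max\{-\tau,0\}$, so that impulses add no noise. Set $g(-1,\cdot\,,\cdot)=G^{\mu_0}$, interpolate linearly for $-1<\tau<0$, and extend $g$ constantly to $s<0$. Our $\ell$ is strictly subadditive and at least $(1+|\xi|)/10$. So hypotheses (H1)--(H2) of \cite{CY} hold, and the value function $V(\tau_0,t,x)$ of that paper is $V^{\mu_0}(t,x)$.

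The HJB equation of \cite[Propositions 3.1 and 3.4]{CY} keeps the same parameter after an impulse. It therefore requires $V^{\mu_0}(t,x)\le1+\min V^{\mu_0}(t,\cdot)$. But if $|\mu_0|\ge j_0$ and $t\le2$, then Lemma \ref{region} gives
$$V^{\mu_0}(t,5)=1+\min V^{\mu_0\oplus t}(t,\cdot)>1+\min V^{\mu_0}(t,\cdot).$$
The inequality is strict because the optimal control for $\mu_0\oplus t$ pays a positive running cost for the last date. So that equation fails here. By Theorem \ref{param}(iii), for the kernel \eqref{kernel} no equation with a fixed number of parameters, continuous in the dates, can determine the value functions on all levels.
\end{remark}

\section{The Lower Bound for Memory}

Theorem \ref{param} concerns exact optimality and all histories. We now allow a small regret, and we let the controller produce its own history.

\begin{theorem}\label{lower}
Let {\rm(H2)} hold with the kernel \eqref{kernel}. Fix $x_0\in\R$ and a history $\mu_0$ with $|\mu_0|\ge j_0$, for instance $j_0$ copies of the date $0$. There are $c,\e_0>0$ such that, if $0<\e<\e_0$ and an $\e$-optimal control from $(\mu_0,0,x_0)$ has memory $M$ at time $1$, then
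$$\log M\ge c\big(\log\tfrac1\e\big)^{5/3}.$$
\end{theorem}

The proof has three parts. A study of the free boundary shows that a good control can act at a prescribed time only if the state lies in a thin set. An interpolation argument shows that a good continuation determines the past dates. A counting argument combines these two facts.

\subsection{The free boundary}

The first lemma uses coupling by reflection \cite{LR}.

\begin{lemma}\label{mono}
Let {\rm(H2)} hold, $j=|\mu|\ge j_0$ and $s\le1$. The function $y\mapsto U(s,\bar a(s)+y)$ is nondecreasing on $[-5,-j^{-1/3}]$, at least $\frac12$ on $[-j^{-1/3},j^{-1/3}]$, and nonincreasing on $[j^{-1/3},5]$.
\end{lemma}

\begin{proof}
Let $\bar a(s)+j^{-1/3}\le x'<x\le\bar a(s)+5$. We may assume that $U(s,x)>0$. Put $z=(x+x')/2$ and $s_1=s+j^{-3/8}$. For large $j$ we have $z-\bar a(r)\ge\frac12j^{-1/3}$ on $[s,s_1]$.

Let $X$ be the free path from $(s,x)$. Then $X'=2z-X$ is a Brownian motion from $(s,x')$. Let $\theta$ be the first of $\theta^*$, $s_1$ and the time at which $X$ hits $z$. The difference $D=X-X'$, stopped at $\theta$, is a nonnegative martingale. Up to $\theta$, Lemma \ref{region} gives $|X'-\bar a|\le X-\bar a\le\frac12$. So by \eqref{F},
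$$f(r,X(r))-f(r,X'(r))=2j(z-\bar a(r))D(r)\ge j^{2/3}D(r).$$
Put $\beta=\E[D(\theta)\one_{\{\theta=s_1\}}]$. For $s\le r<s_1$,
$$\E[D(r)\one_{\{\theta>r\}}]=\E[D(\theta)\one_{\{\theta>r\}}]\ge\beta.$$
If $\theta<s_1$, then $U(\theta,X(\theta))\le U(\theta,X'(\theta))$. Use the equality in \eqref{U} for $X$, the inequality for $X'$, and \eqref{lip}. This gives
$$U(s,x)-U(s,x')\le Cj^{1/4}\beta-j^{2/3}j^{-3/8}\beta=(Cj^{1/4}-j^{7/24})\beta\le0$$
for large $j$. The left side of $\bar a(s)$ is treated in the same way.

Hence $U(s,\cdot)$ attains its maximum on the middle interval. By \eqref{Ns} and \eqref{lip}, $U\ge1-Cj^{-1/12}\ge\frac12$ there.
\end{proof}

The next lemma says that the waiting region cannot shrink suddenly.

\begin{lemma}\label{back}
Let {\rm(H2)} hold, $j=|\mu|\ge j_0$, $0<\gamma\le j^{-3}$ and $\gamma^3\le s\le1$. Then
$$\Sigma^\mu(s):=\{x:U(s,x)\ge\gamma^5\}=[b_-,b_+]+10\Z$$
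for some $b_-<b_+$. Moreover,
$$U(r,x)=0,\quad f(r,x)\ge\frac\gamma2\qquad\hbox{if }s-\gamma^3\le r\le s-\frac{\gamma^3}2\hbox{ and }\dist(x,\Sigma^\mu(s))\ge2\gamma.$$
\end{lemma}

\begin{proof}
Write $\Sigma=\Sigma^\mu(s)$. Lemmas \ref{region} and \ref{mono} give the first claim, with $j^{-1/3}\le\pm(b_\pm-\bar a(s))\le\frac12$ and $U(s,b_\pm)=\gamma^5$. By \eqref{U} with $\theta=s+\gamma^3$, and by \eqref{f},
$$\gamma^5\ge-\gamma^3\big[f(s,b_\pm)+Cj\gamma^{3/2}\big].$$
Since $j\gamma^{1/2}\le j^{-1/2}$, this gives $f(s,b_\pm)\ge-\gamma/4$ for large $j$.

Let $\dist(y,\Sigma)\ge\gamma$. If $d(s,y)\le1$, then \eqref{F} gives $f(s,y)\ge-\gamma/4+2j^{2/3}\gamma$. Otherwise $f(s,y)\ge1$ by Lemma \ref{region}. In both cases, \eqref{f} yields
$$f(r,y)\ge f(s,y)-Cj\gamma^3\ge\gamma/2,\qquad s-\gamma^3\le r\le s.$$

Now take $(r,x)$ as in the statement. Stop the free path from $(r,x)$ at the first time $\theta$ among $\theta^*$, $s$ and the time at which $|X-x|=\gamma$. Put $\beta=\E(\theta-r)$. Markov's inequality and the Burkholder--Davis--Gundy inequality give
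$$\PP(\theta=s)\le2\gamma^{-3}\beta,\qquad\PP(|X(\theta)-x|=\gamma)\le C\gamma^{-10}\E(\theta-r)^5\le C\gamma^2\beta.$$
If $\theta=s$, then $X(\theta)\notin\Sigma$. Hence \eqref{U} gives
$$U(r,x)\le\big(2\gamma^2+CC_0\gamma^2-\gamma/2\big)\beta\le0$$
for large $j$.
\end{proof}

\subsection{Recovery of the dates}

Let $K$ be a large integer. Call $\tau=(\tau_1,\dots,\tau_p)\in[0,1]^p$ {\it separated} if $|\mu_0|+p\le K$ and $\tau_{i+1}-\tau_i\ge K^{-3}$ for all $i<p$.

\begin{lemma}\label{dates}
Under the assumptions of Theorem \ref{lower}, let $\tau$ and $\tau'$ be separated vectors of the same length, and let $0\le\eta\le1$. If one control is $\eta$-optimal both from $(\mu_0\oplus\tau,1,x)$ and from $(\mu_0\oplus\tau',1,x)$, then
$$\max_i|\tau_i-\tau_i'|\le K^{CK}\sqrt\eta.$$
\end{lemma}

\begin{proof}
Put $P_1(z)=\prod_i(z+10+\tau_i)$ and $P_2(z)=\prod_i(z+10+\tau_i')$. By \eqref{kernel}, the function $B$ of Proposition \ref{reveal} is
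$$B=\frac{P_1'}{P_1}-\frac{P_2'}{P_2}=\frac P{P_1P_2}\quad\hbox{on }[1,\tfrac32],\qquad P=P_1'P_2-P_1P_2'.$$
Divide $[1,\frac32]$ into $4K$ equal intervals, and apply that proposition to every second one. We obtain $2K$ points, at mutual distances at least $1/(8K)$, at which $|P|\le e^{CK}\sqrt\eta$. Since $\deg P<2K$, Lagrange interpolation gives $|P|\le K^{CK}\sqrt\eta$ on $[-11,-10]$.

At $z=-10-\tau_i$ we have $P=P_1'P_2$ and $|P_1'|\ge K^{-3K}$. Hence
$$\prod_l|\tau_l'-\tau_i|\le K^{CK}\sqrt\eta.$$
All factors but the smallest are at least $K^{-3}/2$. So each $\tau_i$ is within $K^{CK}\sqrt\eta$ of some $\tau'_{l(i)}$. If this bound is less than $K^{-3}/2$, then $l(\cdot)$ is strictly increasing, and $l(i)=i$. Otherwise the claim is trivial with a larger $C$.
\end{proof}

\subsection{Counting}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $k$ be a large integer, and put
$$K=2\Lambda k,\qquad\gamma=e^{-K^{3/2}},\qquad\delta=\gamma^{18},\qquad\eta=\gamma^{38}.$$
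The integer $\Lambda$ will be fixed in Step 3, and the constants before that do not depend on it. Consider a $\gamma^{39}$-optimal control with memory $M$ at time $1$, and let $p$ be the number of its impulses in $[0,1]$. We shall prove that $\log M\ge ck^{5/2}$. The theorem then follows by taking the largest $k$ with $\gamma^{39}\ge\e$.

\medskip

{\it Step 1. A good event.} Let $\Omega_0$ be the event on which the following hold.

\smallskip

(a) $L(T)<\gamma^6$ and $|\mu(T)|<K$.

(b) $|W(1)|\le K$, and for $h\in\{\gamma^3,\delta\}$ the oscillation of $W$ on every interval of length $h$ in $[0,3]$ is at most $h^{1/3}$.

(c) The martingale $\int\one_{\{|\mu(r)|<K\}}Z\,dW$ oscillates by at most $\frac14$ on every interval of length $K^{-3}$.

(d) The control $\xi^{\alpha,x}(\cdot)$, with $(\alpha,x)=(Q,X(1))$, has regret less than $\eta$ from $(\mu(1),1,x)$.

\smallskip

Proposition \ref{loss} bounds the probability that (a) fails. For (b) and (c), use the exponential inequality and a union bound. For instance, (c) fails with probability at most $CK^3e^{-cK^{5/2}}$. The increments of $W$ after time $1$ are independent of $\cF_1$. So the mean of the regret in (d) is $\E S(T)-\E S(1)\le\gamma^{39}$, and (d) fails with probability at most $\gamma$. Altogether,
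\begin{equation}\label{good}
\PP(\Omega_0^c)\le Ce^{-cK^{3/2}}.
\end{equation}

Let $\mu_i$ and $X_i$ be the history and the state just after the $i$-th impulse. Suppose that $\tau_{i+1}\le2$. From just before the $i$-th impulse to just after the next one, $S$ increases on $\Omega_0$ by at least
$$2+V^{\mu_{i+1}}(\tau_{i+1},X_{i+1})-N^{\mu_{i-1}}(\tau_i)\ge1+N^{\mu_{i-1}}(\tau_{i+1})-N^{\mu_{i-1}}(\tau_i)\ge1-CK(\tau_{i+1}-\tau_i).$$
Here we used \eqref{basic}, \eqref{Ns} and Lemma \ref{time}. By \eqref{dec}, (a) and (c), this forces $\tau_{i+1}-\tau_i\ge K^{-3}$. In particular, $(\tau_1,\dots,\tau_p)$ is separated on $\Omega_0$.

By \eqref{jump} and \eqref{Ns}, the $i$-th impulse increases $L$ by at least $\ell(\xi_i)-1$. So on $\Omega_0$ we have $|\xi_i|\le15$ for all $i$, and $|X(1)-x_0|\le16K$.

\medskip

{\it Step 2. The dates are unpredictable.} Let $s\in\delta\Z\cap[0,1]$ and $2\le i\le K-|\mu_0|$. Let $E_i(s)$ be the event that $\tau_{i-1}\le s-K^{-3}/2$ and that
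$$Y=X_{i-1}+W(s)-W(\tau_{i-1})\qquad\hbox{satisfies}\qquad0<\dist(Y,\Sigma^{\mu_{i-1}}(s))\le3\gamma.$$
By Lemma \ref{back}, this confines $Y$ modulo $10$ to an $\cF_{\tau_{i-1}}$-measurable set of length $6\gamma$. When $\tau_{i-1}\le s-K^{-3}/2$, the conditional density of $Y$ modulo $10$ is at most $CK^{3/2}$. Thus
\begin{equation}\label{thin}
\PP(E_i(s)\,|\,\cF_{\tau_{i-1}})\le CK^{3/2}\gamma\le\gamma^{1/2}.
\end{equation}
We claim that
\begin{equation}\label{incl}
\Omega_0\cap\{s\le\tau_i<s+\delta\}\subset E_i(s).
\end{equation}
Indeed, on the event on the left, Step 1 gives $\tau_{i-1}\le s-K^{-3}/2$. So no impulse is made in $[s-\gamma^3,\tau_i)$, and $Y=X(s-)$. If $Y\in\Sigma^{\mu_{i-1}}(s)$, then (b), \eqref{lip} and Lemma \ref{time} give
$$U^{\mu_{i-1}}(\tau_i,X(\tau_i-))\ge\gamma^5-CK(\delta+\gamma^6)\ge\gamma^5/2.$$
The control has then acted too early, and $L(T)\ge\gamma^5/2$ by \eqref{jump}. If $\dist(Y,\Sigma^{\mu_{i-1}}(s))>3\gamma$, then by (b) the state stayed farther than $2\gamma$ from that set throughout $[s-\gamma^3,s)$. The control has then acted too late, and $L(T)\ge\gamma^4/4$ by Lemma \ref{back} and \eqref{rate}. Both cases contradict (a), which proves \eqref{incl}.

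\medskip

{\it Step 3. Many dates occur.} Put
$$\Omega_1=\Omega_0\cap\{p\ge k,\ \tau_p\le1-2\delta\}.$$
By Lemma \ref{force}(ii), $p\ge k$ on $\Omega_0\cap H_k$. By \eqref{thin} and \eqref{incl}, the event $\Omega_0\cap\{p\ge2,\ \tau_p>1-2\delta\}$ has probability at most $3K\gamma^{1/2}$. In view of \eqref{good}, we can fix $\Lambda$ so that, for all large $k$,
\begin{equation}\label{mass}
\PP(\Omega_1)\ge e^{-C_1k^{3/2}}-Ce^{-cK^{3/2}}\ge\tfrac12e^{-C_1k^{3/2}}.
\end{equation}

{\it Step 4. Each label covers few histories.} Let $\mathbf s=(s_1,\dots,s_l)$ range over the increasing vectors with entries in $\delta\Z\cap[0,1-2\delta]$ and length $k\le l\le K-|\mu_0|$. Put
$$E(\mathbf s)=\bigcap_{i=1}^l\{s_i\le\tau_i<s_i+\delta\}\cap\bigcap_{i=2}^lE_i(s_i).$$
This event belongs to $\cF_{1-\delta}$, and the intersection of its conditions with index at most $i$ belongs to $\cF_{\tau_i}$. Conditioning successively and using \eqref{thin}, we get $\PP(E(\mathbf s))\le\gamma^{(k-1)/2}$.

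For a label $\alpha$, let $\mathcal X(\alpha,\mathbf s)$ be the set of $x$ with $|x-x_0|\le16K$ that have the following property. For some separated $\tau\in\prod_i[s_i,s_i+\delta)$, the control $\xi^{\alpha,x}(\cdot)$ has regret less than $\eta$ from $(\mu_0\oplus\tau,1,x)$. This regret is measurable in $x$ and continuous in $\tau$, so the set is measurable.

For large $k$ we have $K^{CK}\sqrt\eta\le\delta$. So by Lemma \ref{dates}, for given $\alpha$ and $x$, there are at most $3^l$ vectors $\mathbf s$ of length $l$ with $x\in\mathcal X(\alpha,\mathbf s)$. Writing $|\cdot|$ for Lebesgue measure, we obtain
$$\sum_{\alpha,\mathbf s}|\mathcal X(\alpha,\mathbf s)|\le32K^23^KM.$$

On $\Omega_1$, let $\mathbf s$ be obtained by rounding $(\tau_1,\dots,\tau_p)$ down to $\delta\Z$. Then $E(\mathbf s)$ occurs by \eqref{incl}. There is no impulse in $[1-\delta,1]$, so (d) and Step 1 give
$$X(1-\delta)+W(1)-W(1-\delta)=X(1)\in\mathcal X(Q,\mathbf s).$$
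Given $\cF_{1-\delta}$, the left side has a density bounded by $\delta^{-1/2}=\gamma^{-9}$. Therefore
$$\PP(\Omega_1)\le\sum_{\alpha,\mathbf s}\PP(E(\mathbf s))\,\gamma^{-9}|\mathcal X(\alpha,\mathbf s)|\le32K^23^KM\gamma^{(k-19)/2}.$$
Comparing this with \eqref{mass}, we find
$$\log M\ge\frac{k-19}2K^{3/2}-C_1k^{3/2}-CK\ge ck^{5/2}$$
for large $k$. This completes the proof.
\end{proof}

\section{Extensions and Concluding Remarks}

The estimates above also determine the error made by cutting off the hierarchy of obstacle problems in Proposition \ref{dpp}. Recall that $V_k^\mu$ is the least cost with at most $k$ impulses. For discounted problems with a fixed running cost, a geometric upper bound on this error is given in \cite[Proposition 4.1]{RZ}.

\begin{corollary}\label{budget}
Let {\rm(H2)} hold and $|\mu_0|\ge j_0$. For all $x_0$ and all large $k$,
$$e^{-Ck^{3/2}}\le V_k^{\mu_0}(0,x_0)-V^{\mu_0}(0,x_0)\le e^{-ck^{3/2}}.$$
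The upper bound needs only {\rm(H1)} and holds for every $\mu_0$.
\end{corollary}

\begin{proof}
Truncating the optimal feedback costs at most $C(|\mu_0|+k)\PP(\kappa>k)$, and \eqref{tail} gives the upper bound. By Lemma \ref{force}(ii), a control with at most $k$ impulses has $L(T)\ge1/(3k+3)$ on $H_{k+1}$. This gives the lower bound.
\end{proof}

By Remark \ref{embed}, our lower bounds apply to the general class of \cite{CY}. They hold there although the noise is nondegenerate, the running cost is smooth, and impulses leave the coefficients of the state equation unchanged. The matching upper bound is proved only for a Brownian state and under our assumption (H1). We make no claim that $5/3$ is the worst exponent when the running cost is merely Lipschitz, or when the drift and the diffusion also accumulate.

To summarize, letting the running cost depend on the dates of the impulses can make the state of the problem infinite-dimensional. In our example, exact optimality needs one continuous parameter for every past impulse. Approximate optimality needs of order $(\log\frac1\e)^{5/3}$ bits, and no problem satisfying (H1) needs a larger order.

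\end{document}
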